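# On the Peaks of the Undetected Error Probability of Random Binary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged over all $m\times n$ binary parity check matrices, the undetected error probability increases with the crossover probability $\epsilon\in[0,1/2]$ and stays below $2^{-m}$. This paper determines how far an individual matrix shares these properties. For a uniformly random matrix whose design rate tends to $R\in(0,1)$, it is shown that (i) with probability tending to one, the curve has $(\Delta(R)/2\pi+o(1))\sqrt n$ local maxima, and (ii) the probability that the curve is monotone and the probability that it never exceeds $2^{-m}$ are both $\exp(-(b\Delta(R)+o(1))\sqrt n)$. Here $\Delta(R)$ is an angular gap between the Gilbert–Varshamov bound and the first linear programming bound, and $b$ is the persistence exponent of the Gaussian process with covariance $e^{-t^2/2}$. Both results rest on a formula for mixed moments, of order up to $n/\log^2 n$, of suitably truncated linear functions of the weight distribution.

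## I. Introduction

An ensemble average describes a randomly chosen code on one channel at a time. The channel seen by an error detection scheme is often unknown, so the whole curve $\epsilon\mapsto P_U(\epsilon)$ of a single code is also of interest. A code is called *proper* if this curve is nondecreasing on $[0,1/2]$, and *good* if its maximum on that interval is attained at $1/2$.

Wadayama [1], [2] computed the mean and variance of $P_U$ for matrix ensembles from the covariance of the weight distribution. An example in [1] contrasts the average curve of a sparse ensemble, which has a peak, with the monotone average curve $2^{-m}(1-(1-\epsilon)^n)$ of the random ensemble. This suggests a question. How many peaks does an individual member of the random ensemble have, and how often does it have none? Individual codes can violate the bound $2^{-m}$ [3]. Many families have been tested for properness, and its possibility for given parameters has been studied [4], [5]. We know of no earlier determination of the proportion of proper codes or of the typical number of peaks.

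Two moments cannot answer this question, and the higher moments are misleading. Linial and Mosheiff [6] and Samorodnitsky [7] showed that the high normalized moments of a single weight count diverge. Comparisons with independent models have been made for the number of low weight codewords, by Hao, Huang, Livshyts and Tikhomirov [8] and by Yuan and Zhu [9]. We need a joint comparison for the low weights of the code, the low weights of its dual, and the range between them. Its error must be much smaller than $e^{-\sqrt n}$.

Section II gives such a moment formula for the random ensemble at a fixed rate in $(0,1)$. Section III uses it to count the peaks of a typical curve. Section IV combines it with the theorem of Dembo and Mukherjee [10] on Gaussian polynomials without real zeros, and obtains the proportion of proper codes with the exact constant in the exponent.

## II. Moments of the weight distribution

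### A. Notation

Let $H$ be a uniformly random binary $m\times n$ matrix. Put $k=n-m$ and assume $k/n\to R\in(0,1)$. Let $C$ be the kernel of $H$. A prime always marks a quantity of the dual code $C^\perp$, and derivatives are written with $\partial$.

Let $A_w$ and $A'_w$ count the *nonzero* words of weight $w$ in $C$ and $C^\perp$, so that $A_0=A'_0=0$. Put
$$P_U(\epsilon)=\sum_w A_w\epsilon^w(1-\epsilon)^{n-w},\qquad \lambda_w=2^{-m}\binom nw,\qquad \lambda'_w=2^{-k}\binom nw .$$
A *peak* is a local maximum of $P_U$ in $(0,1/2)$.

With $h$ the binary entropy function, define $\delta,\delta'\in(0,1/2)$ by $h(\delta)=1-R$ and $h(\delta')=R$. Set
$$\Delta=\Delta(R)=\frac\pi4-\arcsin\sqrt\delta-\arcsin\sqrt{\delta'} .$$
Equivalently, $\Delta=\arcsin\sqrt{\delta_{LP}}-\arcsin\sqrt\delta$, where $\delta_{LP}=\frac12-\sqrt{\delta'(1-\delta')}$ is the first linear programming bound [11]. The inequality $h(p)>4p(1-p)$ on $(0,1/2)$ gives $4\delta(1-\delta)+4\delta'(1-\delta')<1$, and hence $\Delta>0$.

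Throughout, $n$ is large. The letter $c$ denotes a positive constant that may change between occurrences. Constants may depend on $R$.

### B. Linear functions of the weight distribution

A function on $F_2^n$ is *symmetric* if it depends only on the weight $|x|$. We use the counting inner product and the unitary transform $\hat f(y)=2^{-n/2}\sum_x f(x)(-1)^{x\cdot y}$. The functions $s_w=\binom nw^{-1/2}I[|x|=w]$ form an orthonormal basis of the symmetric functions, and so do the $\hat s_w$. For symmetric $f$, define
$$X(f)=2^{m/2}\Big(\sum_{x\in C\setminus 0}f(x)-2^{-m}\sum_x f(x)\Big).$$
Put $a_w=X(s_w)=(A_w-\lambda_w)/\sqrt{\lambda_w}$ and $a'_w=X(\hat s_w)$. If $H$ has rank $m$, Poisson summation gives $a'_w=(A'_w-\lambda'_w)/\sqrt{\lambda'_w}$. The Cauchy–Schwarz inequality and the covariance formula of [1] give
$$|X(f)|\le\|a\|\,\|f\|,\qquad E|X(f)|^2\le\|f\|^2,\qquad E\|a\|^2\le n+1. \tag{1}$$

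Parameterize the channel by $\tan\theta=\epsilon/(1-\epsilon)$, and put $\theta'=\pi/4-\theta$. Let
$$\phi_\theta=(\cos\theta,\sin\theta)^{\otimes n},\qquad \psi_\theta=\phi_\theta-\frac{\partial_\theta\phi_\theta}{n\tan\theta'} .$$
Then $\hat\phi_\theta=\phi_{\theta'}$ and $\langle\phi_\theta,\phi_\vartheta\rangle=\cos^n(\theta-\vartheta)$. In particular $\|\partial^l\phi_\theta\|=O(n^{l/2})$ for fixed $l$. We have
$$P_U-2^{-m}=2^{-m/2}(\cos\theta+\sin\theta)^{-n}X(\phi_\theta). \tag{2}$$
Differentiating (2) shows that $\partial_\epsilon P_U$ *has the sign of* $-X(\psi_\theta)$.

Write $\rho_w(\theta)=\langle\phi_\theta,s_w\rangle$. The numbers $\rho_w^2$ form the binomial distribution with mean $n\sin^2\theta$. Direct calculation gives
$$t_w:=\langle\psi_\theta,s_w\rangle=\rho_w(\theta)\frac{\epsilon-w/n}{\epsilon-\sin^2\theta},\qquad 
t'_w:=\langle\psi_\theta,\hat s_w\rangle=\rho_w(\theta')\frac{w}{n\sin^2\theta'}, \tag{3}$$
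where $\epsilon-\sin^2\theta=\sin\theta\cos\theta\tan\theta'>0$.

If $w=n\sin^2\theta$ with $0\le\theta\le\pi/2$, then $\rho_w^2\ge1/(n+1)$ and
$$s_w=\frac1{(n+1)\rho_w}\sum_{\omega^{n+1}=1}\omega^{-w}(\cos\theta,\omega\sin\theta)^{\otimes n}. \tag{4}$$

The next lemma is a case of the uncertainty principle for Hamming balls [12].

**Lemma 1.** There are $\eta,c_0>0$ such that $|\langle s_w,\hat s_j\rangle|\le e^{-4c_0n}$ whenever $\min(w,n-w)\le(\delta+\eta)n$ and $\min(j,n-j)\le(\delta'+\eta)n$.

*(Proof)* The angle $\arccos|\langle u,v\rangle|$ is a metric on lines in $\mathbb C^2$. In the expansion (4) of $s_w$, each vector is within angle $\arcsin\sqrt{\delta+\eta}$ of $(1,0)$ or $(0,1)$. In the corresponding expansion of $\hat s_j$, each vector is within $\arcsin\sqrt{\delta'+\eta}$ of $(1,\pm1)/\sqrt2$. For small $\eta$ the two kinds of vectors are at least $\Delta/2$ apart. Hence the inner product is at most $(n+1)^2\cos^n(\Delta/2)$. □

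### C. Moment formula

Fix $\alpha<\delta$ so close to $\delta$ that $2\alpha(1-\alpha)>\delta$ and that $\lambda_w\ge e^{-c_0n}$ for $\alpha n\le w\le(1-\alpha)n$. Fix $\alpha'<\delta'$ in the same way.

**Definition 1.** A family of real symmetric functions $f$ is *tame* if the following conditions hold with uniform constants.

- (T1) Up to an error of norm $e^{-cn}$, $f$ is a combination of the $s_w$ and $\hat s_w$ with $cn\le w\le(1/2-c)n$, with coefficients of size $n^{O(1)}$.
- (T2) $f$ is supported on weights in $[\alpha n,(1-\alpha)n]$, and $\hat f$ on weights in $[\alpha'n,(1-\alpha')n]$.
- (T3) $2^{m/2}\|f\|_\infty$ and $2^{k/2}\|\hat f\|_\infty$ are at most $n^{O(1)}$. □

**Theorem 1.** Let $f_1,\dots,f_K$ belong to a tame family, with $K\le n/\log^2n$. Then
$$E\prod_{i=1}^K X(f_i)=\sum_\pi\prod_{B\in\pi}\kappa_B+O(e^{-cn}),$$
where $\pi$ runs over the partitions of $\{1,\dots,K\}$ without singletons. For a pair, $\kappa_{\{i,j\}}=\langle f_i,f_j\rangle$. For $|B|\ge3$,
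$$\kappa_B=2^{m(|B|/2-1)}\sum_x\prod_{i\in B}f_i(x)+2^{k(|B|/2-1)}\sum_y\prod_{i\in B}\hat f_i(y). \tag{5}$$

*(Proof)* See the Appendix. □

To bound either term of (5), we use the $\ell^2$ norm for any two factors and the corresponding quantity in (T3) for the others.

### D. Truncation

Let $d$ and $d'$ be the least weights with $\lambda_d\ge n^{0.48}$ and $\lambda'_{d'}\ge n^{0.48}$. Then $d/n\to\delta$, and $\lambda_w$ grows geometrically near $d$. Thus
$$\lambda_{d-1}\asymp\sum_{w<d}\lambda_w\asymp n^{0.48},$$
and likewise for the dual. Let
$$J=\{\theta\in(0,\pi/4):\ n\sin^2\theta\ge d,\ \ n\sin^2\theta'\ge d'\}.$$
This is an interval whose length tends to $\Delta$.

Given cutoffs $(y,y')$ in the range of Lemma 1, let $\mathcal B$ consist of the $s_w$ with $\min(w,n-w)\le y$ and the $\hat s_w$ with $\min(w,n-w)\le y'$. By Lemma 1, $\mathcal B$ is nearly orthonormal. The projection $\Pi$ onto its orthogonal complement therefore satisfies
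$$\Pi f=f-\sum_{e\in\mathcal B}\langle f,e\rangle e+O(e^{-3c_0n}\|f\|). \tag{6}$$
Write $\Pi_0$ for the cutoffs $(\alpha n,\alpha'n)$. For $r\in\{0.6,0.9\}$, write $\Pi_r$ for the cutoffs $(d+n^r,d'+n^r)$. Put
$$\nu=\sum_{\alpha n<w<d}\sqrt{\lambda_w}\,s_w,\qquad \nu'=\sum_{\alpha'n<w<d'}\sqrt{\lambda'_w}\,\hat s_w .$$

**Lemma 2.**

(a) Let $f=\nu$, or $f=s_w$ with $d\le w\le d+n^{0.9}$. Then $\Pi_0f$ is tame, and each of
$$\|\Pi_0f-f\|,\qquad 2^{m/2}\|\Pi_0f-f\|_\infty,\qquad 2^{k/2}\|\widehat{\Pi_0f}\|_\infty$$
is at most $e^{-cn}$. The dual statement also holds.

(b) Let $\theta\in J$ and $f\in\{\phi_\theta,\partial\phi_\theta,\partial^2\phi_\theta,\psi_\theta\}$. For $r\in\{0.6,0.9\}$, the function $\Pi_rf$ is tame, and both of its quantities in (T3) are at most $e^{-cn^r}$.

*(Proof)* Condition (T2) holds by construction. For symmetric $g$ and $|x|=w$,
$$2^{m/2}|g(x)|=|\langle g,s_w\rangle|/\sqrt{\lambda_w}, \tag{7}$$
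and the dual identity holds for $\hat g$.

In (a), Lemma 1 and (6) give $\|\Pi_0f-f\|\le e^{-2c_0n}$. This proves (T1) and, by (7), the second bound. For the third bound, consider a weight $j$ allowed by (T2). If $j$ is in the range of Lemma 1, then $|\langle\Pi_0f,\hat s_j\rangle|\le2e^{-2c_0n}$ and $\lambda'_j\ge e^{-c_0n}$. Otherwise $\lambda'_j\ge e^{cn}$.

In (b), Hoeffding's inequality shows that $\langle f,s_w\rangle$ and $\langle f,\hat s_w\rangle$ are exponentially small outside $cn\le w\le(1/2-c)n$. So (6) gives (T1). On the weights that remain after projection, $\lambda_w$ and $\lambda'_w$ respectively are at least $e^{cn^r}$. Now apply (7). □

## III. Number of peaks

**Theorem 2.** If $k/n\to R\in(0,1)$, the number of peaks of $P_U$ divided by $\sqrt n$ converges in probability to $\Delta(R)/2\pi$. With probability tending to one, all but $o(\sqrt n)$ peaks lie between
$$\epsilon_-=\frac{\sqrt\delta}{\sqrt\delta+\sqrt{1-\delta}}\qquad\text{and}\qquad\epsilon_+=\frac12\Big(1-\sqrt{\frac{\delta'}{1-\delta'}}\Big).$$

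*(Proof)* The peaks are the points where $g(\theta)=X(\psi_\theta)$ changes from negative to positive. Remove a piece of length $(1+o(1))n^{-0.3}$ from each end of $J$, and divide the remaining interval $J^\circ$ into cells of length $n^{-1/2}$.

*Local limit.* Put $\tilde g(\theta)=X(\Pi_{0.6}\psi_\theta)$. By (6), Hoeffding's inequality and (1), we have $E|g-\tilde g|^2\le e^{-cn^{0.4}}$ on $J^\circ$. By Theorem 1 and Lemma 2, mixed moments of $\tilde g$ of fixed order equal the Gaussian ones up to $e^{-cn^{0.6}}$. Also $\|\psi_\theta-\phi_\theta\|=O(n^{-1/2})$.

For complex $\theta$ we have $\|\phi_\theta\|^2=\cosh^n(2\operatorname{Im}\theta)$. Cauchy's formula and (1) give, for $\theta_0\in J$ and $1\le r\le c\sqrt n$,
$$E\max_{|\theta-\theta_0|\le r/\sqrt n}|g(\theta)|\le e^{O(r^2)}. \tag{8}$$
Hence, on any sequence of cells, the rescaled $g$ converges in law in $C^1[0,1]$ to the centered stationary Gaussian process $Z$ with covariance $e^{-t^2/2}$. Two cells whose rescaled distance tends to infinity give independent limits. Almost surely, the zeros of $Z$ are simple and avoid the endpoints. So the number of peaks in a cell converges in law to the number of upcrossings of zero by $Z$ in $[0,1]$. By Rice's formula, the latter has mean $1/2\pi$.

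*Tails.* Jensen's formula gives the following fact. If an analytic function has $M$ zeros within distance $y$ of a point, its modulus at that point is at most $e^{-M}$ times its maximum within distance $ey$.

Suppose that a cell contains at least $M$ zeros of $g$, where $M\le n$ is large. Choose $r=\lfloor c\sqrt M\rfloor$ consecutive cell endpoints $\vartheta_i$ next to it. For small $c$, the fact above and (8) imply $\sum_i g(\vartheta_i)^2\le1$, except on an event of probability $e^{-M/4}$.

On the other hand, the covariance matrix of the $\tilde g(\vartheta_i)$ has bounded norm and diagonal entries $1+o(1)$. Therefore $\sum_i\tilde g(\vartheta_i)^2$ has mean $(1+o(1))r$ and sixteenth central moment $O(r^8)$. The probability of at least $M$ zeros is thus $O(r^{-8})=O(M^{-4})$.

The cell counts consequently have bounded third moments. Their means tend uniformly to $1/2\pi$, and the covariances of distant cells tend to zero. By Chebyshev's inequality, $J^\circ$ contains $(\Delta/2\pi+o(1))\sqrt n$ peaks with probability tending to one.

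*The ends of $J$.* At each endpoint of $J^\circ$, the value of $g$ is asymptotically standard normal. Apply Jensen's formula there, with (8) for $r=O(n^{0.2})$. With probability tending to one, there are $O(n^{0.4})$ zeros within $2n^{-0.3}$ of the ends of $J$.

*Outside $J$.* With probability tending to one, $H$ has rank $m$, $\|a\|\le n$, and the minimum distances of $C$ and $C^\perp$ lie in $[2,d]$ and $[2,d']$. Assume these events.

Put $A(z)=\sum A_wz^w$. With $z=\tan\theta$ we have $P_U=A(z)/(1+z)^n$, whose critical points are zeros of the integer polynomial
$$q(z)=(1+z)\partial A-nA .$$
Since $(w+1)\lambda_{w+1}=(n-w)\lambda_w$, the coefficient of $z^w$ in $q$ is at most $n^{O(1)}\sqrt{\lambda_w}$ in modulus. Let $z_*=\sqrt{d/(n-d)}<1$, which corresponds to the left end of $J$. The sequence $\sqrt{\lambda_w}z_*^w$ is largest at $w=d$.

Divide $q$ by the largest power of $z$ that divides it. This power has exponent less than $d$. The quotient has modulus at least $1$ at the origin and at most $n^{O(1)}$ on $|z|=z_*$. By Jensen's formula it has $O(n^{0.3}\log n)$ zeros in $|z|\le z_*(1-cn^{-0.3})$.

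To the right of $J$, take $z=\tan\theta'=1-2\epsilon$. The MacWilliams identity reads $2^mP_U=1+A'(z)-2^{-k}(1+z)^n$. Apply Rolle's theorem to $(1+z)^{1-n}\partial_zP_U$. On any interval, the number of critical points is at most one more than the number of zeros of $\partial q'$, where $q'=(1+z)\partial A'-nA'$. The preceding argument applies to $\partial q'$.

Finally, the endpoints of $J^\circ$ converge to the angles corresponding to $\epsilon_\pm$. Only $o(\sqrt n)$ cells lie outside these angles, which proves the second claim. □

**Example 1.** For $R=1/2$ we have $\Delta\approx0.109$. A typical long code has about $0.0174\sqrt n$ peaks, nearly all between $\epsilon_-\approx0.260$ and $\epsilon_+\approx0.324$. By (1) and (2), the oscillations in this range are exponentially small relative to $2^{-m}$. They destroy properness but do not affect the error exponent. □

## IV. Probability of a monotone curve

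For the process $Z$ above, define the persistence exponent
$$b=-\lim_{T\to\infty}\frac1T\ln\Pr\Big[\sup_{[0,T]}Z<0\Big].$$
It is finite and positive, and equals $2\hat b_\infty$ in the notation of [10].

**Theorem 3.** If $k/n\to R\in(0,1)$, each of the following events has probability
$$\exp\big(-(b\,\Delta(R)+o(1))\sqrt n\big).$$

1. Both $C$ and $C^\perp$ are proper.
2. $C$ is proper.
3. $C$ is good.
4. $P_U(\epsilon)\le2^{-m}$ for all $\epsilon\in[0,1/2]$.

The same expression gives the proportion of binary linear $[n,k]$ codes with each property.

The rank of $H$ is $m$ except with probability at most $2^{-k}$. Given this event, $C$ is a uniform $[n,k]$ code and each property implies the next. It therefore suffices to prove an upper bound for event 4 and a lower bound for event 1.

### A. A comparison model

Put
$$d_1=d+\lfloor n^{0.9}\rfloor,\quad d'_1=d'+\lfloor n^{0.9}\rfloor,\quad \Pi=\Pi_{0.9},\quad \sigma=n^{-0.01},\quad \tau=n^{-0.21}.$$
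Let $\theta_1,\dots,\theta_D$ be an equally spaced grid in $J$ that includes both endpoints, with $D=\lceil n^{0.65}\rceil$. Define $Y(\theta)=X(\Pi\phi_\theta)$ and $Y_j=Y(\theta_j)$.

The *edge variables* are
$$\tilde a_w=X(\Pi_0s_w)\ \ (d\le w\le d_1),\qquad \tilde a'_w=X(\Pi_0\hat s_w)\ \ (d'\le w\le d'_1),$$
$$N=\mu+X(\Pi_0\nu)+X(\Pi_0\nu'),\qquad\text{where }\mu=\|\nu\|^2+\|\nu'\|^2=O(n^{0.48}).$$

We compare these variables with a model whose expectation and probability are written $E^*$ and $\Pr^*$. In the model the following objects are independent:

- $N$ is Poisson with mean $\mu$.
- $\tilde a_w$ and $\tilde a'_w$ are standardized Poisson variables with parameters $\lambda_w$ and $\lambda'_w$.
- $Y(\theta)=\langle G,\Pi\phi_\theta\rangle+e^{-n^{0.95}}G_0$, where $G$ is a standard Gaussian symmetric function and $G_0$ is an independent standard normal variable.

For $\theta$ in the left half of $J$ and any $\vartheta\in J$, equation (6) gives
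$$\langle\Pi\phi_\theta,\Pi\phi_\vartheta\rangle=\sum_{d_1<w<n-d_1}\rho_w(\theta)\rho_w(\vartheta)+O(e^{-cn}). \tag{9}$$
The dual formula holds in the right half. Because of the term $G_0$, all model covariances of $Y$ are nonnegative. Pitt's theorem [13] then states that any two bounded nonincreasing functions of $(Y_j)$ have nonnegative covariance.

We transfer probabilities by band-limited smoothing, an idea used in [14]. Let $\zeta$ have a rapidly decreasing even density whose Fourier transform is supported in $[-1,1]$. Put $\Lambda=n^{0.02}$ and $\varphi(y)=\Pr[\zeta>\Lambda(y+\sigma/2)]$. Then $\varphi$ is nonincreasing and $|\partial^l\varphi|\le\Lambda^l$. Moreover $\varphi\ge1-n^{-2}$ on $(-\infty,-\sigma]$ and $\varphi\le n^{-2}$ on $[0,\infty)$.

For a set $I$ of grid indices and thresholds $u_j$, define
$$F_I=\prod_{j\in I}\varphi(Y_j-u_j),\qquad F_I^-=F_I-n^{-2}\sum_{j\in I}F_{I\setminus j}.$$
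Note that $F_I^-\le0$ whenever $Y_j>u_j$ for some $j\in I$.

**Lemma 3.**

(a) Let $Q\ge0$ be a polynomial in the edge variables of degree $O(n^{0.6})$, whose coefficients have absolute sum at most $e^{n^{0.7}}$. Then
$$E[QF_I]=E^*[Q]\,E^*[F_I]+O(e^{-n^{0.8}}).$$

(b) If $\Pr^*[Y_j\le u_j-\sigma]\ge1/4$ for every $j\in I$, then $E^*F_I^-\ge\frac34E^*F_I$, and
$$\tfrac12\Pr{}^*[Y_j\le u_j-\sigma\ \ \forall j\in I]\le E^*F_I\le2\Pr{}^*[Y_j\le u_j\ \ \forall j\in I].$$

*(Proof)* (a) By Lemma 2, the first term of (5) is at most $n^{O(|B|)}e^{-cn^{0.9}}$ unless all its functions are of the form $\Pi_0s_w$ or $\Pi_0\nu$. In that case, removing $\Pi_0$ changes it by at most $n^{O(|B|)}e^{-cn}$ and leaves exactly the joint cumulant of the corresponding independent Poisson variables. The second term is treated dually. Inner products between the primal edge functions, the dual edge functions and the $\Pi\phi_\theta$ are exponentially small. By Theorem 1, all mixed moments of order $O(n^{0.85})$ therefore agree with the model up to $e^{-cn^{0.9}}$.

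Let $K=2\lceil n^{0.85}\rceil$. The function $F_I$ differs from its Taylor polynomial of degree $K-1$ at the origin by at most
$$\mathcal R=\frac1{K!}\Big(\Lambda^2D\sum_jY_j^2\Big)^{K/2}.$$
The absolute coefficient sums of both polynomials are $n^{O(K)}$. After multiplication by $Q$, their expectations thus agree with the model up to $e^{-cn^{0.9}}$.

The Gram matrix of the $\phi_{\theta_j}$ has row sums $O(n^{0.15})$, so the model covariance matrix has norm $O(n^{0.15})$. Since $D\le K$, Gaussian moment bounds give
$$E^*\mathcal R\le\Big(O\big(\Lambda\sqrt{Dn^{0.15}/K}\,\big)\Big)^K\le e^{-K}.$$
Finally $E^*Q\le e^{O(n^{0.7})}$, and $Q$ is independent of $Y$ in the model. This proves (a).

(b) Pitt's theorem gives $E^*F_{I\setminus j}\le5E^*F_I$, which proves the first claim. The upper bound follows because $F_I^-$ is at most the indicator of the event on the right. The lower bound follows from $(1-n^{-2})^D\ge1/2$. □

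**Lemma 4.** There is an event $\mathcal E$ of probability at least $1-e^{-n^{0.51}}$ on which the following statements hold.

- $H$ has rank $m$, $A_w=0$ for $w\le\alpha n$, and $A'_w=0$ for $w\le\alpha'n$.
- $\|a\|\le e^{n^{0.51}}$.
- $|\partial Y|\le n^{0.77}$ and $|\partial^2Y|\le n^{1.27}$ throughout $J$.

On $\mathcal E$, the function $Y$ exceeds the larger of its two neighboring grid values by at most $O(n^{-0.03})$.

*(Proof)* The first two statements follow from Markov's inequality. For $l=1,2$, apply Theorem 1 and Lemma 2(b) with an even moment of order about $cn^{0.52}$. This gives
$$\Pr\big[|\partial^lY(\theta)|>n^{0.26}\|\partial^l\phi_\theta\|\big]\le e^{-cn^{0.52}}.$$
Take a union bound over a net of spacing $e^{-2n^{0.51}}$, and use (1) between the points of the net. □

### B. The Gaussian probability

Let $J_0\subset J$ be the interval where $n\sin^2\theta\ge d_1$ and $n\sin^2\theta'\ge d'_1$. The set $J\setminus J_0$ has length $O(n^{-0.1})$. Let $I_1$ index the grid points at distance at least $n^{-0.05}$ from the ends of $J$. Define $u^\circ_j=-\sigma$ if $\theta_j$ is within one grid step of $J_0$, and $u^\circ_j=1$ otherwise.

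**Lemma 5.** Both
$$\Pr{}^*[Y_j\le2\sigma\ \ \forall j\in I_1]\qquad\text{and}\qquad\Pr{}^*[Y_j\le u^\circ_j-\sigma\ \ \forall j]$$
equal $\exp(-(b\Delta+o(1))\sqrt n)$. Each single constraint in the second event has probability at least $1/4$.

*(Proof)* The process $Z_n(\theta)=\langle G,\phi_\theta\rangle$ has covariance $\cos^n(\theta-\vartheta)$. On an interval whose length tends to $\ell\in(0,\pi/2)$, it stays negative with probability $\exp(-(b\ell+o(1))\sqrt n)$. This is Theorem 1.6 of [10], applied as in Remarks 1.7 and 1.9 there.

The same estimate holds at every level of size $O(\sigma)$. Indeed, $\chi=n^{-1/4}\sum_ws_w$ satisfies $\langle\chi,\phi_\theta\rangle\ge c$ on $J$ and $\|\chi\|^2=O(\sqrt n)$. For any measurable set $\mathcal A$ and any $y=O(\sigma)$, Hölder's inequality with exponent $1/\sigma$ gives
$$\Pr[G+y\chi\in\mathcal A]\le\Pr[G\in\mathcal A]^{1-\sigma}e^{O(\sigma\sqrt n)} .$$

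The interpolation bound of Lemma 4 holds for $Z_n$ by the same proof. Also $\|\Pi\phi_{\theta_j}-\phi_{\theta_j}\|\le e^{-cn^{0.9}}$ for $j\in I_1$. The exceptional events in these two comparisons have probability $O(e^{-n^{0.51}})$. Hence $\Pr^*[Y_j\le\pm2\sigma\ \forall j\in I_1]$ has the asserted value for either sign.

Cover the remaining grid points by $O(n^{0.45})$ subintervals of $J$ of length $0.01/\sqrt n$. On each of them the expected oscillation of $Y$ is at most $0.01$, so the oscillation is at most $0.1$ with probability at least $0.9$.

If such an interval contains a grid point with $u^\circ_j=-\sigma$, then (9) or its dual shows that $Y_j$ has variance at least $1/3$. Thus $Y_j\le-0.2$ with probability at least $0.36$. Otherwise all thresholds in the interval equal $1$, and $Y\le0$ at any chosen point with probability $1/2$. In both cases, all constraints in the interval hold with probability at least $1/4$. The same bound for a single constraint in $I_1$ is immediate.

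By Pitt's theorem, the constraints outside $I_1$ cost a factor of at most $4^{O(n^{0.45})}$. □

### C. A sufficient condition for properness

Define
$$\Gamma=4N^2+\sum_{T}\Big(\frac{\sum_{w\in T}(\tilde a_w+\tau)}{n^{0.01}\sqrt{|T|}}\Big)^{400}+\sum_{T'}\Big(\frac{\sum_{w\in T'}(\tilde a'_w+\tau)}{n^{0.01}\sqrt{|T'|}}\Big)^{400},$$
where $T$ and $T'$ run over the nonempty integer intervals in $[d,d_1]$ and $[d',d'_1]$. Let
$$\mathcal G=\{\Gamma<1\}\cap\{Y_j\le u^\circ_j\ \ \forall j\}.$$

**Lemma 6.** On $\mathcal E\cap\mathcal G$, both $C$ and $C^\perp$ are proper.

*(Proof)* The conditions are symmetric under duality, so it suffices to treat $C$.

On $\mathcal E$, removing $\Pi_0$ changes each edge variable by at most $e^{-cn}$. Since $|N|<1/2$, the integer $\sum_{w<d}A_w+\sum_{w<d'}A'_w$ is zero. For every interval $T\subset[d,d_1]$, the condition $\Gamma<1$ gives
$$\sum_{w\in T}a_w\le-\tau|T|+n^{0.01}\sqrt{|T|}+1\le n^{0.23}-\tau|T|/2 .$$
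It also gives $|a_w|\le n^{0.23}$ on $[d,d_1]$. The upper level sets of a nonnegative unimodal sequence $(y_w)$ are intervals. Integrating over the level yields
$$\sum_{w=d}^{d_1}y_wa_w\le n^{0.23}\max_{d\le w\le d_1} y_w-\frac\tau2\sum_{w=d}^{d_1}y_w . \tag{10}$$
The dual inequality also holds. We must show that $X(\psi_\theta)=\sum t_wa_w=\sum t'_wa'_w$ is nonpositive.

*Case (i): $n\sin^2\theta\le d$.* If $n\epsilon\le d$, every nonzero term of $P_U$ has nonnegative derivative. So assume $n\epsilon>d$. For $w<d$ we have $t_w>0$ and $a_w=-\sqrt{\lambda_w}$. These terms contribute at most $-cn^{0.24}t_{d-1}$.

We have $\rho_d=O(\rho_{d-1})$. For $w\ge d$,
$$\frac{\rho_{w+1}^2}{\rho_w^2}=\frac{n-w}{w+1}\tan^2\theta\le\frac d{w+1},\qquad |t_w|\le(w-d+2)\frac{\rho_w}{\rho_{d-1}}t_{d-1}.$$
Thus $\rho_w\le e^{-cn^{0.8}}\rho_d$ for $w>d_1$. By the bound on $\|a\|$, those weights contribute $o(t_{d-1})$.

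The weights in $[d,d_1]$ contribute at most $O(n^{0.23})t_{d-1}$. If $n\epsilon>d_1$, this follows from (10), because $t_w$ is positive and decreasing there. If $n\epsilon\le d_1$, the ratio $\rho_{w+1}^2/\rho_w^2$ is at most $\delta/(1-\delta)+o(1)<1$. We then sum a geometric series, using $|a_w|\le n^{0.23}$. In both cases the total is negative.

*Case (ii): $n\sin^2\theta'\le d'$.* By (3), the sequence $t'_w$ is nonnegative and log-concave. As in Case (i), the three ranges of weights contribute at most $-cn^{0.24}$, $O(n^{0.23})$ and $o(1)$ times $t'_{d'-1}$.

*Case (iii): $\theta\in J$.* Put $\Sigma=\sum_{w=d}^{d_1}t_wa_w$, and define $\Sigma'$ dually. On $[d,d_1]$, the sequence $t_w$ is positive, log-concave and comparable to $\rho_w=O(n^{-1/4})$. So (10) gives $\Sigma\le O(n^{-0.02})$. If $n\sin^2\theta\le d_1$, then $\sum_{w=d}^{d_1}\rho_w\ge cn^{1/4}$, and (10) gives $\Sigma\le-cn^{0.04}$. The dual bounds hold for $\Sigma'$.

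Apply (6) to $\psi_\theta$. The terms with weights below $d$ or $d'$ are nonpositive. Those with weights at least $n-d_1$ or $n-d'_1$ are exponentially small. Lemma 4 gives $X(\Pi\psi_\theta)=Y(\theta)+O(n^{-0.23})$. Hence
$$X(\psi_\theta)\le Y(\theta)+\Sigma+\Sigma'+O(n^{-0.23}).$$
On $J_0$ we have $Y\le-\sigma+O(n^{-0.03})$, so the right side is negative. On $J\setminus J_0$ we have $Y\le2$, and one of $\Sigma,\Sigma'$ is at most $-cn^{0.04}$. The right side is again negative. □

### D. Proof of Theorem 3

*Upper bound.* Suppose that event 4 and $\mathcal E$ occur. By (2), $X(\phi_\theta)\le0$ on $J$, and so $Y_j\le\sigma$ for all $j\in I_1$. With thresholds $u_j=2\sigma$, this gives $F_{I_1}\ge1/2$. By Lemma 3 with $Q=1$, the probability of event 4 is at most
$$4\Pr{}^*[Y_j\le2\sigma\ \ \forall j\in I_1]+O(e^{-n^{0.51}}).$$
Lemma 5 completes this half.

*Lower bound.* Let $\bar a$ be the sum of all the $\tilde a_w$ and $\tilde a'_w$, and let $L=2\lceil n^{0.6}\rceil$. Define
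$$Q=\binom{N-1}{L}\sum_{l<L}\frac{(-\tau\bar a/2)^l}{l!},\qquad Q_\infty=I[N=0]\,e^{-\tau\bar a/2}.$$
Here $Q$ is regarded as a polynomial in the edge variables.

In the model, the two factors of $Q$ differ from those of $Q_\infty$ by at most $2^{-L}4^N$ and $2^{-L}e^{\tau|\bar a|}$. Every fixed moment of $4^N$ and of $e^{\tau|\bar a|}$ is $e^{O(n^{0.48})}$, because $\mu$ and $\tau^2n^{0.9}$ are $O(n^{0.48})$. So $Q-Q_\infty$ has model $L^p$ norm at most $e^{-cn^{0.6}}$ for every fixed $p$. Together with Jensen's inequality, this gives
$$E^*Q^2\ge e^{-O(n^{0.48})},\qquad E^*Q^4\le e^{O(n^{0.48})}. \tag{11}$$

Reweight the model by $Q_\infty^2$. Then $N=0$, the other edge variables remain independent, and each parameter $\lambda_w$ becomes $\lambda_we^{-\tau/\sqrt{\lambda_w}}$. The variable $\tilde a_w$ now has mean $-\tau+O(\tau^2\lambda_w^{-1/2})$, and these errors have bounded sum. Its cumulants of order at least two lie in $[0,1]$. The same holds for the dual variables. Each of the $O(n^2)$ interval terms in $\Gamma$ therefore has expectation $O(n^{-4})$. Since $E^*\Gamma^2\le n^{O(1)}$, we may replace $Q_\infty$ by $Q$ and obtain
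$$E^*[Q^2\Gamma]=o(E^*Q^2). \tag{12}$$

Let $F$ and $F^-$ refer to the whole grid with thresholds $u^\circ_j$. Pointwise,
$$Q^2F\,I[\mathcal G]\ge Q^2(F^--\Gamma F).$$
By Lemmas 3 and 5, (11) and (12), the right side has true expectation at least $\frac12E^*Q^2\,E^*F$. The Cauchy–Schwarz inequality, the bound $F^2\le F$ and Lemma 3 now give
$$\Pr[\mathcal G]\ge\frac{(E^*Q^2\,E^*F)^2}{4E[Q^4F]}\ge e^{-O(n^{0.48})}E^*F\ge\exp\big(-(b\Delta+o(1))\sqrt n\big).$$
Subtract $\Pr[\mathcal E^c]\le e^{-n^{0.51}}$ and apply Lemma 6. □

## V. Appendix

The proof of Theorem 1 starts from an expansion over subspaces of $F_2^K$, as in [6]. There are $2^{\Theta(K^2)}$ subspaces, so an exponentially small bound for each unwanted term is not enough. We also count the terms of each size, using the standard calculus of Pauli operators [15]. Note that $n^{O(K)}=e^{o(n)}$.

### A. Preparation of the proof

Let $P_x,P_y,P_z$ be the Pauli matrices. For a unit vector $v\in\mathbb C^2$, the squares of the three numbers $\langle v,Pv\rangle$ sum to one. Call $v$ *generic* if all three have modulus at most $1-\gamma$. Here $0<\gamma\le2\min(\alpha,\alpha')$ is a small constant depending on the tame family.

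**Lemma 7.** A tame function and its transform are each a sum of $n^{O(1)}$ terms $\xi v^{\otimes n}$, with $v$ generic and $|\xi|\le n^{O(1)}$.

*(Proof)* For $cn\le w\le(1/2-c)n$, the vectors in (4) have $\langle v,P_zv\rangle=1-2w/n$ and are generic. The Fourier transform preserves genericity.

Expand the error term in (T1) by (4) as well. Its coefficients are at most $e^{-cn}$. Fix a small $r>0$. If a vector $v$ in this expansion is within angle $r/3$ of a Pauli eigenvector, write $v^{\otimes n}$ as the average of $(v+r\omega v^\perp)^{\otimes n}$ over $\omega^{n+1}=1$. After normalization these vectors are generic. The normalization costs a factor $(1+r^2)^{n/2}\le e^{cn}$. □

Fix an integer $L_0$ with $(1-\gamma)^{L_0}\le1/2$. Consider lists of at most $K$ words of length $q\le K$ over $F_2$ or $F_2^2$. Call a list *$t$-spread* if it has $t$ members all of whose nonempty sums have weight at least $L_0t$. We use two facts.

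- (S1) At most $n^{O(tK)}$ lists are not $t$-spread. To see this, choose a maximal sublist whose nonempty sums have weight at least $L_0t$. It has fewer than $t$ members, and every word of the list is within distance $L_0t$ of its span.
- (S2) If every nonempty parity of $t$ random bits has bias at most $2^{-t}$, then every outcome has probability at most $2^{1-t}$. This follows from Fourier inversion.

Let $\mathcal U$ be the group of operators on $(\mathbb C^2)^{\otimes q}$ of the form
$$(U_{M,\beta}\Phi)(z)=(-1)^{\beta(z)}\Phi(Mz),$$
where $M\in GL_q(F_2)$ and $\beta$ is a Boolean polynomial of degree at most two with $\beta(0)=0$. Conjugation by these operators permutes the tensor products of Pauli and identity matrices, up to sign. We identify such products with words over $F_2^2$.

**Lemma 8.** Let $\Phi=v_1\otimes\dots\otimes v_q$ have generic factors, with $q\le K$, and let $\Xi$ be a unit vector.

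(a) $\sum_{U\in\mathcal U}|\langle\Xi,U\Phi\rangle|^{n/4}\le n^{O(K)}$.

(b) Suppose that $\Xi$ is a product vector. If $M$ is not a permutation matrix or $\beta$ has degree two, then $|\langle\Xi,U_{M,\beta}\Phi\rangle|\le1-c$.

*(Proof)* (a) At each site $i$ there are two distinct Pauli matrices $P_i^{(1)},P_i^{(2)}$ whose squared expectations in $v_i$ are at least $\gamma/2$. An element $W\in\mathcal U$ is determined, up to $4^q$ choices of sign, by the two lists $(W^*P_i^{(1)}W)_i$ and $(W^*P_i^{(2)}W)_i$.

Suppose that one list is $t$-spread, and consider the joint spectral projections of the corresponding $t$ commuting matrices $P_i$. In $W\Phi$, each nonempty product of them has expectation of modulus at most $(1-\gamma)^{L_0t}\le2^{-t}$. By (S2), each projection of $W\Phi$ has squared norm at most $2^{1-t}$. The squared norms of the projections of $\Phi$ form the distribution of $t$ independent bits, each with bias at least $\sqrt{\gamma/2}$. Summing the products of the norms gives
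$$|\langle\Phi,W\Phi\rangle|\le\sqrt2\,e^{-ct}.$$
By (S1), for $s\ge1$ at most $n^{O(sK)}$ elements $W$ satisfy $|\langle\Phi,W\Phi\rangle|>e^{-2s}/2$.

Let $N_s$ be the number of $U$ with $|\langle\Xi,U\Phi\rangle|\ge e^{-s}$. The Gram matrix of these vectors $U\Phi$ has norm at least $N_se^{-2s}$. Its absolute row sums are at most $n^{O(sK)}+N_se^{-2s}/2$. Hence $N_s\le n^{O(sK)}$, and the sum in (a) is at most
$$\sum_{s\ge1}n^{O(sK)}e^{-(s-1)n/4}=n^{O(K)}.$$

(b) Put $U=U_{M,\beta}$. For some site $i$, one of the three words $U^*P_{x,i}U$, $U^*P_{y,i}U$, $U^*P_{z,i}U$ has weight at least two. If $M$ is not a permutation matrix, use $P_z$ and a row of $M^{-1}$ of weight at least two. Otherwise use $P_x$ at a variable occurring in a quadratic monomial of $\beta$.

The three operators anticommute and their product is scalar. So at some site their factors are $P_x,P_y,P_z$ in some order. At another site, at least two of them have a nonidentity factor. The squared expectations of those two operators' factors at the first site add up to at least $\gamma$. The second site reduces each by a factor of at most $1-\gamma$. Hence the three squared expectations in $\Phi$ sum to at most $1-\gamma^2$.

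The reduced density matrix of $U\Phi$ at site $i$ therefore has largest eigenvalue at most $(1+\sqrt{1-\gamma^2})/2$. This bounds the squared overlap with every product vector. □

### B. Proof of Theorem 1

*Expansion.* By (T2), $X(f_i)=2^{m/2}\sum_{x\in C}f_i(x)$. Let $\mathbf x$ be the $K\times n$ matrix with rows $x_i$. All its rows lie in $C$ with probability $2^{-m\operatorname{rank}\mathbf x}$. This is also the probability that all its columns lie in the kernel of a uniform $m\times K$ matrix. That kernel equals a given $V\le F_2^K$ with probability $2^{-m\dim V}(1-O(2^{K-m}))$. Hence
$$E\prod_iX(f_i)=\sum_V(1-O(2^{K-m}))\,T_V,\qquad T_V=2^{m(K/2-\dim V)}\sum_{\mathbf x\in V^n}\prod_if_i(x_i). \tag{13}$$

Call $V$ *split* if it is a direct sum of repetition codes and even weight codes, on blocks of size at least two. For such $V$, the term $T_V$ factors over the blocks. A repetition block gives the first term of (5). By Poisson summation, an even weight block gives the second. The two codes coincide on blocks of size two.

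There are $n^{O(K)}$ split spaces, each with $|T_V|\le n^{O(K)}$. They contribute the main term of the theorem, up to $O(e^{-cn})$. It remains to bound the sum of $|T_V|$ over the other spaces.

*A normal form.* Let $r(S)$ be the dimension of the projection of $V$ onto a coordinate set $S$. Choose $S$ to maximize $|S|-2r(S)$. The rank function of $V^\perp$ is $r^*(T)=|T|-\dim V+r(T^c)$, so $S^c$ maximizes $|T|-2r^*(T)$.

Edmonds' theorem [16] states that a matroid on $S$ has two disjoint bases if $|S\setminus T|\ge2(r(S)-r(T))$ for every $T\subset S$. Therefore each of the projections $V_1=V|_S$ and $V_2=V^\perp|_{S^c}$ has two disjoint information sets. Let $B_1$ be the union of the first sets and $B_2$ the union of the second sets. Let $B_3$ contain the remaining coordinates, and put $q=|B_1|=|B_2|$.

The fibers of $V\to V_1$ are cosets of $V_2^\perp$. Thus there is a bilinear form $\beta$ on $V_1\times V_2$ such that
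$$V=\{(v,u):\ v\in V_1,\ \ u\cdot y=\beta(v,y)\ \text{for all }y\in V_2\}.$$
Apply Poisson summation on these cosets, and parameterize $V_1\oplus V_2$ by its coordinates in $B_1$. Put $(g_i,m_i)=(f_i,m)$ for $i\in S$ and $(g_i,m_i)=(\hat f_i,k)$ otherwise. We obtain
$$T_V=\sum_{z\in(F_2^n)^{B_1}}(-1)^{\beta(z)}\prod_{i\in B_1}g_i(z_i)\prod_{j\in B_2}g_j((Mz)_j)\prod_{e\in B_3}2^{m_e/2}g_e(\ell_e(z)). \tag{14}$$
Here $M$ is invertible, and $\beta(z)$ is the sum of the form over the $n$ columns of $z$. Each $\ell_e$ is a linear form in the coordinates on the same side of $S$ as $e$.

The space $V$ is determined by the *layout* $(S,B_1,B_2)$, the list $(\ell_e)$ and the pair $(M,\beta)$. There are at most $6^K$ layouts.

*First estimate.* By (T2) and the bound $\rho_w^2\ge1/(n+1)$ preceding (4), each $g_i^2$ is at most $n^{O(1)}$ times a mixture of Bernoulli product measures. Their parameters lie in $[\alpha,1-\alpha]$ for $i\in S$, and in $[\alpha',1-\alpha']$ otherwise. Remove the $B_2$ factors of (14) by the Cauchy–Schwarz inequality. This gives
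$$|T_V|^2\le n^{O(K)}\max E_z\prod_{e\in B_3}2^{m_e}g_e(\ell_e(z))^2, \tag{15}$$
where the maximum is over independent $z_i$ with such Bernoulli laws. By (T3), each factor is at most $n^{O(1)}$.

Suppose that $(\ell_e)$ is $t$-spread. By (S2), applied to each column, the joint law of $t$ of the words $\ell_e(z)$ is at most $2^n$ times the uniform law. Under the uniform law, each corresponding factor has mean $2^{m_e-n}\|g_e\|^2$. Therefore
$$|T_V|^2\le n^{O(K)}\min\{1,\ 2^{\,n-t\min(m,k)}\}. \tag{16}$$
With $t=0$, this bound holds for every $V$.

*Second estimate.* Fix the layout and the list $(\ell_e)$. Expand the $B_1$ and $B_2$ factors of (14) by Lemma 7. Expand each $2^{m_e/2}g_e(x)$ in the functions $\omega^{|x|}$ with $\omega^{n+1}=1$. By (T3), the coefficients are at most $n^{O(1)}$. The sum over $z$ now factors over the columns, giving
$$T_V=\sum_l\xi_l\,\langle\Xi_l,U_{M,\beta}\Phi_l\rangle^n. \tag{17}$$
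There are $n^{O(K)}$ terms, and $|\xi_l|\le n^{O(K)}$. Each $\Phi_l$ is a product of generic vectors. Each $\Xi_l$ is a product of unit vectors multiplied pointwise by phases, so it is a unit vector. None of these objects depends on $(M,\beta)$. By Lemma 8(a),
$$\sum_{M,\beta}|T_V|^{1/4}\le n^{O(K)}.$$

Group the lists by the least $t\ge1$ for which they are not $t$-spread. Combining the last inequality with (S1) and (16) gives
$$\sum_V|T_V|^{1/2}\le\sum_{t\ge1}n^{O(tK)}\min\{1,\ 2^{\,n-(t-1)\min(m,k)}\}^{1/8}=n^{O(K)}. \tag{18}$$

*Spaces that are not split.* We claim that $|T_V|\le e^{-cn}$ for every such space. There are three cases.

Case (i): some $\ell_e$ is zero. Then $T_V=0$ by (T2).

Case (ii): some $\ell_e$ has weight at least two. Suppose $e\in S$; the other case is dual. In (15), the bits of $\ell_e(z)$ are independent, with a common parameter between $2\alpha(1-\alpha)$ and $1-2\alpha(1-\alpha)$. Except with probability $e^{-cn}$, the weight of this word lies in $[(\delta+c)n,(1-\delta-c)n]$. By (7), its factor is then exponentially small. So (15) proves the claim.

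Case (iii): every $\ell_e$ is a single coordinate. Then each $\Xi_l$ in (17) is a product vector. If $M$ were a permutation matrix and $\beta=0$, both $V_1$ and $V_2$ would be direct sums of repetition codes of length at least two. The space $V=V_1\oplus V_2^\perp$ would then be split. So Lemma 8(b) applies, and (17) gives $|T_V|\le n^{O(K)}(1-c)^n$.

By the claim and (18), the spaces that are not split contribute at most $e^{-cn/2}n^{O(K)}$ to (13). This proves Theorem 1. □
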